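# Global Sparsity Constrained Minimization with a Dimension-Free Number of Convex Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Ghanem minimize a convex Lipschitz function subject to $\|Ax\|_0\le k$ by solving a sequence of convex subproblems, with a KKT point as the target. We ask how many convex subproblems are needed to reach the *global* optimum to accuracy $\epsilon$, with the constraint satisfied exactly. If $A$ has full row rank and condition number $\chi$, a beam search guided by the MPEC multipliers needs at most $(2\chi/\epsilon)^{2k}$ subproblems, whatever the dimension. Every method needs $(c/\epsilon)^{2k}$, even for $A=I$, and the dependence on $\chi$ cannot be removed in general. It can be removed for trend filtering of every fixed order and for the incidence matrix of every connected graph, where $(2/\epsilon)^{O(k)}$ subproblems suffice.

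**Keywords:** Sparsity Constrained Optimization, MPEC, Oracle Complexity, Trend Filtering, Important Cuts

## 1 Introduction

We study the problem

$$\min_x\ f(x),\quad \text{s.t. }\ \|Ax\|_0\le k, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $1\le k<m$, and $f:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz in the Euclidean norm. No smoothness is assumed. The model covers feature selection ($A=I$), trend filtering ($A$ is a difference matrix) and piecewise constant images ($A$ is the incidence matrix of a grid).

Yuan and Ghanem (2016) rewrite (1) as a mathematical program with equilibrium constraints (MPEC). They also assume that $A$ has full row rank and that a bounded solution exists. From these assumptions they derive the bound $L/\sigma(A)$ on the multipliers, where $\sigma(A)$ is the smallest singular value, and they use it as an exact penalty threshold. We show that the same bound controls the cost of global optimization.

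Let $f^*$ be the minimum of (1) over $\|x\|\le R$, attained at $x^*$. This is the optimal value of (1) when $R$ bounds a solution. For $0<\epsilon\le1$, an **$\epsilon$-solution** is a point $x$ with

$$\|Ax\|_0\le k,\qquad f(x)\le f^*+\epsilon LR .$$

In a **convex subproblem**, a method chooses a proper, closed, strongly convex function $h$. It receives the minimizer $x$ of $f+h$, the value $f(x)$, and some $g\in\partial f(x)$ with $-g\in\partial h(x)$. The $x$-steps of both algorithms of Yuan and Ghanem have this form. So does a subgradient query, for which $h$ is the indicator of a point.

Let $N(A,k,\epsilon)$ be the least number of subproblems with which a randomized method, having no other access to $f$, finds an $\epsilon$-solution with probability at least $1/2$. The method must do so for every $f$ and every valid choice of answers. Our upper bounds are deterministic.

**Challenges and Contributions:** There are three obstacles to determining $N$. **(a)** The minimizer of $f$ on any support is a KKT point, so stationarity does not choose among the $\binom mk$ supports. We use the squared multipliers as branching weights and obtain a bound independent of $m$ and $n$. **(b)** The second difference matrix has condition number of order $n^2$, and the incidence matrix of a grid has no right inverse. A second method handles both families with no dependence on conditioning. **(c)** One subproblem can be informative about many nearby supports. We construct a multilevel code of supports in which each subproblem rules out at most one. For $A=I$ this determines $N^{1/k}$ up to an absolute constant.

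**Table 1:** Bounds on $N(A,k,\epsilon)$. Lower bounds are for small $\epsilon$, large $n$ and the worst matrix in the class; see Theorem 3.

| Matrix $A$ | Upper bound | Lower bound |
|---|---|---|
| identity | $(2/\epsilon)^{2k}$ | $(c/\epsilon)^{2k}$ |
| full row rank, condition number $\chi$ | $(2\chi/\epsilon)^{2k}$ | $2^{-k-1}\chi^{(2-12\epsilon)k}-1$ |
| differences of order $r$ | $(2/\epsilon)^{C_rk}$ | $(1/\epsilon)^{c_rk}$ for $k>r$ |
| any connected graph | $(2/\epsilon)^{Ck}$ | $(1/\epsilon)^{ck}$ for $k>1$ |

**Organization and Notations:** Section 2 reviews earlier work. Sections 3 and 4 give the two methods, Section 5 proves the lower bounds, and Section 6 concludes. By scaling we take $L=R=1$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\chi=\|A\|/\sigma(A)$, and $\mathbf 1_S$ for the indicator vector of $S$. For a set $T$ of rows,

$$V_T=\{x:(Ax)_i=0\text{ for all }i\notin T\}.$$

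The feasible set of (1) is the union of the $V_T$ with $|T|\le k$.

## 2 Related Work

The relevant results fall into four groups.

**Stationary point methods.** The MPEC methods of Yuan and Ghanem (2016), penalty decomposition (Lu and Zhang, 2013) and trimmed $\ell_1$ penalties (Gotoh et al., 2018) keep the budget $k$. Their convergence guarantees concern stationarity.

**Greedy and thresholding methods.** **(a)** For smooth objectives, these methods approach the best $k$-sparse value by using more than $k$ nonzeros (Shalev-Shwartz et al., 2010; Jain et al., 2014; Axiotis and Sviridenko, 2022; de Vazelhes et al., 2025). **(b)** With exactly $k$ nonzeros, greedy selection obtains a fraction of the optimal improvement that depends on the conditioning (Elenberg et al., 2018).

**Enumeration methods.** For sparse least squares, geometric algorithms save roughly one factor of $m$ over the $m^k$ cost of enumeration (Har-Peled et al., 2018; Cardinal and Ooms, 2020). Gupte and Vaikuntanathan (2021) give conditional evidence that little can be saved for general designs.

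**Oracle complexity.** **(a)** Mixed-integer convex optimization needs exponentially many queries in the number of integer variables (Basu and Oertel, 2017; Basu et al., 2023; Kerger, 2026). The usual formulation of (1) has $m$ such variables. **(b)** Agarwal et al. (2012) study convex problems that have a sparse minimizer, but do not require a sparse output.

We know of no earlier dimension-free bound for (1) with the exact budget and arbitrary accuracy, and of no matching lower bound.

Several of our tools are borrowed. Randomized matching pursuit appears in Elad and Yavneh (2009). Sampling in proportion to a marginal gain underlies the approximation schemes of Jaiswal et al. (2014) for clustering and Skowron (2017) for set functions, which are the closest precedents for Section 3. Section 4 uses important cuts (Marx, 2006; Chen et al., 2009), the depth-first ordering of Padilla et al. (2018), and the dual functionals of de Boor (1976). Section 5 combines the familiar hidden-point adversary of mixed-integer lower bounds with multilevel coding (Imai and Hirakawa, 1977).

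## 3 Multiplier Beam Search

### 3.1 Restricted MPEC Subproblems

The separable MPEC of Yuan and Ghanem replaces the constraint in (1) by

$$|Ax|\odot v=0,\qquad 0\le v\le \mathbf 1,\qquad \langle \mathbf 1,\mathbf 1-v\rangle\le k,$$

where $\odot$ is the entrywise product. Fixing $v=\mathbf 1-\mathbf 1_T$ and adding a proximal term gives the convex subproblem

$$x_T=\arg\min_{x\in V_T}\ f(x)+\tfrac\mu2\|x\|^2. \tag{2}$$

Let $g$ be the subgradient returned with $x_T$, and set $g_T=g+\mu x_T$.

**Lemma 1.** *For every $A$, we have $g_T\perp V_T$, $\|g_T\|\le1$, and*

$$f(x_T)\le f^*+|\langle g_T,x^*\rangle|+\mu/4. \tag{3}$$

*If $A$ has full row rank, then $g_T=A^\top\pi_T$ for a unique vector $\pi_T$. This vector vanishes on $T$ and satisfies $\|\pi_T\|\le\|g_T\|/\sigma(A)$.*

*Proof.* Optimality in (2) gives $g_T\perp V_T$. Since $\mu x_T\in V_T$, the vector $g_T$ is the projection of $g$ onto $V_T^\perp$, so $\|g_T\|\le 1$. By convexity,

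$$f^*-f(x_T)\ge\langle g_T-\mu x_T,\,x^*-x_T\rangle\ge\langle g_T,x^*\rangle+\mu(\|x_T\|^2-\|x_T\|),$$

which implies (3). Finally, $V_T^\perp$ is spanned by the rows outside $T$, and $\|A^\top\pi\|\ge\sigma(A)\|\pi\|$. ∎

The vector $|\pi_T|$ is the multiplier of the equilibrium constraint. Its bound is the estimate behind the penalty threshold of Yuan and Ghanem. Exactness needs that estimate only entrywise, whereas we use it in the Euclidean norm.

### 3.2 Proposed Optimization Framework

In the rest of this section $A$ has full row rank.

> **Algorithm 1: Multiplier beam search.**
>
> (S.0) Choose an integer width $W\ge1$ and $\mu>0$. Set $\mathcal B_0=\{\emptyset\}$, $w(\emptyset)=1$ and $t=0$.
>
> (S.1) Compute $x_T$ and $\pi_T$ for all $T\in\mathcal B_t$. If $t=k$, return the best point computed so far.
>
> (S.2) Each $T\in\mathcal B_t$ with $\pi_T\ne0$ passes the weight $w(T)(\pi_T)_i^2/\|\pi_T\|^2$ to $T\cup\{i\}$, for every $i\notin T$. The weight $w$ of a set is the total it receives.
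>
> (S.3) Let $\mathcal B_{t+1}$ consist of the $W$ heaviest sets of size $t+1$ with positive weight, or all of them if there are fewer.
>
> (S.4) Increase $t$ by one and return to (S.1).

**(a) Feasibility.** Every computed point satisfies the constraint in (1).

**(b) Cost.** There are at most $1+kW$ subproblems. The remaining work is $W\cdot\mathrm{poly}(m,n)$ arithmetic operations.

**(c) Inexact subproblems.** Problem (2) can be replaced by $J$ projected subgradient steps on the unit ball of $V_T$. Take the average iterate as $x_T$ and the projection of the average subgradient onto $V_T^\perp$ as $g_T$. The standard regret bound, applied to the projection of $x^*$ onto $V_T$, gives (3) with $J^{-1/2}$ in place of $\mu/4$.

### 3.3 Theoretical Analysis

The next lemma shows that pruning cannot lose a support on which the multipliers keep placing weight.

**Lemma 2.** *Let $S$ be a set of $k$ rows, and let $p>0$ satisfy $(1+1/p)^k\le W+1$. Then Algorithm 1 visits a set $T\subseteq S$ with $\|(\pi_T)_S\|^2\le p\|\pi_T\|^2$.*

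*Proof.* Suppose not. Let $a_t$ be the total weight of the subsets of $S$ in $\mathcal B_t$, so $a_0=1$. Each of these subsets passes at least a fraction $p$ of its weight to subsets of $S$.

The weights at any level sum to at most one, so a discarded set has weight at most $1/(W+1)$. Hence

$$a_t\ge p\,a_{t-1}-\frac1{W+1}\binom kt .$$

Dividing by $p^t$ and summing over $t=1,\dots,k$ gives

$$p^{-k}a_k\ge1-\frac{(1+1/p)^k-1}{W+1}>0 .$$

Thus $S$ itself is visited. But $\pi_S$ vanishes on $S$, a contradiction. ∎

**Theorem 1 (Global accuracy of Algorithm 1).** *The output $x$ satisfies*

$$f(x)\le f^*+\frac{\chi}{\sqrt{(W+1)^{1/k}-1}}+\frac\mu4 .$$

*Consequently $N(A,k,\epsilon)\le1+k(1+\chi^2/\epsilon^2)^k\le(2\chi/\epsilon)^{2k}$.*

*Proof.* Choose $S$ with $|S|=k$ and $x^*\in V_S$. Define $p$ by $(1+1/p)^k=W+1$, and take $T$ from Lemma 2. Then

$$|\langle g_T,x^*\rangle|=|\langle\pi_T,Ax^*\rangle|\le\|(\pi_T)_S\|\,\|A\|\le\chi\sqrt p ,$$

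and (3) proves the first claim. For $W=\lfloor(1+\chi^2/\epsilon^2)^k\rfloor$ we have $\chi\sqrt p<\epsilon$, so a small enough $\mu$ gives an $\epsilon$-solution. The last inequality uses $k+1\le2^k$. ∎

The same lemma gives a relative guarantee for smooth objectives, including well-conditioned best subset selection.

**Corollary 1.** *Assume instead that $f$ is $\nu$-strongly convex with $\kappa\nu$-Lipschitz gradient. Let $f^*$ be the optimal value of (1), and let $f_{\min}=\min_{\mathbb R^n}f$. With $\mu=0$ and $W\ge(1+\kappa\chi^2(1+1/\epsilon))^k$, the output satisfies*

$$f(x)-f_{\min}\le(1+\epsilon)(f^*-f_{\min}).$$

*Proof.* Apply Lemma 2 to an optimal support $S$ with $p=\epsilon/((1+\epsilon)\kappa\chi^2)$. Here $g_T=\nabla f(x_T)$, and $A(x^*-x_T)$ is supported on $S$. Strong convexity gives

$$f(x_T)-f^*\le\max_{t\ge0}\Big(\|(\pi_T)_S\|\,\|A\|\,t-\frac\nu2t^2\Big)\le\frac{p\chi^2\|g_T\|^2}{2\nu}.$$

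Smoothness gives $\|g_T\|^2\le2\kappa\nu(f(x_T)-f_{\min})$. Therefore $f(x_T)-f^*\le\frac{\epsilon}{1+\epsilon}(f(x_T)-f_{\min})$, which rearranges to the claim. ∎

## 4 Atom Localization Method

For a difference matrix, the position of a knot matters only relative to the lengths of the nearby pieces. We therefore guess pieces of the solution approximately, each at its own scale.

### 4.1 Atomic Reformulation

An **atom** is a unit vector $a\in\mathbb R^n$, together with a set $I(a)$ containing its support and an integer cost $b(a)\ge1$. For $\Gamma\ge2$, call $A$ **$\Gamma$-localizable** if some finite set of atoms has the following properties.

**(P1) Stable bases.** For $|T|\le k$, the space $V_T$ has a basis $\mathcal F_T$ of atoms with total cost at most $\Gamma k$. Each coordinate lies in $I(a)$ for at most $\Gamma$ atoms $a\in\mathcal F_T$. Moreover $\|c\|\le\Gamma\|\sum_{a\in\mathcal F_T}c_aa\|$ for all coefficients $c$.

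**(P2) Flatness.** Every atom satisfies $\|a\|_\infty^2\le\Gamma/|I(a)|$.

**(P3) Few shapes at each place and scale.** Fix a coordinate $i$, a real $u>0$, a cost $b$ and $\delta\in(0,1]$. The atoms of cost $b$ with $i\in I(a)$ and $u\le|I(a)|<2u$ split into at most $(2/\delta)^{\Gamma b}$ classes of diameter at most $\delta$.

For a vertex set $P$ in a graph, let $\partial P$ be the set of edges leaving $P$. We use the following standard form of the bound on important cuts (Marx, 2006; Chen et al., 2009; see Cygan et al., 2015, Section 8.2).

**Fact.** *Let $i\ne\tau$ be vertices of a graph and let $B\ge0$ be an integer. There is a family of at most $4^B$ vertex sets $X$, each with $\tau\notin X$ and $|\partial X|\le B$, such that every connected set $P$ with $i\in P$, $\tau\notin P$ and $|\partial P|\le B$ lies in one of them.*

**Lemma 3.** *The incidence matrix of every connected graph is $24$-localizable.*

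*Proof.* The atoms are $\mathbf 1_P/\sqrt{|P|}$ for connected vertex sets $P$, with $I=P$ and cost $|\partial P|+1$. The basis $\mathcal F_T$ comes from the components left after deleting $T$. These components are disjoint and have total cost at most $3k+1$. This proves (P1) and (P2). We prove (P3) in three steps.

(i) *Ordering.* Order the vertices by first visit in a depth-first tour of a spanning tree. The tour uses each tree edge twice. So the indicator of any vertex set $X$ changes value at most $2|\partial X|$ times along this order.

(ii) *Containers.* Cut the order into blocks of $h=\lceil u/b\rceil$ vertices, the last possibly shorter. Add a vertex $\tau$ adjacent to one vertex of each block.

Let $P$ be a set considered in (P3). It meets at most $2(b-1)$ blocks partially and contains at most $2b+1$ blocks. Its boundary in the enlarged graph therefore has at most $5b$ edges. By the Fact, $P$ lies in one of at most $4^{5b}$ sets $X$, each with at most $5b$ boundary edges in the enlarged graph.

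Every block met by $X$ either contains a change of $\mathbf 1_X$ or contributes a boundary edge to $\tau$. Hence $X$ meets at most $10b$ blocks.

(iii) *Refinement.* Cut each of these blocks into cells of $h'=\lceil\delta^2u/(4b)\rceil$ consecutive vertices, the last possibly shorter. There are at most $6/\delta^2$ cells per block, and so at most $60b/\delta^2$ in all.

Classify $P$ by one chosen container $X$ and by the values of $\mathbf 1_P$ at the first vertices of the cells. This binary sequence has at most $2b$ changes. The number of classes is thus at most

$$4^{5b}\cdot2\,(30e/\delta^2)^{2b}\le(2/\delta)^{24b}.$$

Two sets $P,P'$ in one class can differ only in cells where one of their indicators changes, and they agree at the first vertex of each cell. So $|P\triangle P'|\le4b(h'-1)\le\delta^2u$. The squared distance between their atoms is

$$2-\frac{2|P\cap P'|}{\sqrt{|P||P'|}}\le\frac{|P\triangle P'|}{\sqrt{|P||P'|}}\le\delta^2. \qquad∎$$

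Now write $\nabla x(t)=x(t)-x(t-1)$. The difference matrix $D_r$ of order $r$ is given by $(D_rx)_t=\nabla^rx(t)$ for $t=r+1,\dots,n$.

**Lemma 4.** *The matrix $D_r$ is $\Gamma_r$-localizable, where $\Gamma_r$ depends only on $r$.*

The atoms here are normalized discrete B-splines. The proof is in Appendix A.

The next lemma is the source of the dimension-free bound. Up to small perturbations, a unit vector correlates with only a few atoms, however many scales there are.

**Lemma 5.** *Assume (P2) and (P3). Let $\|g\|\le1$, $\alpha>0$ and $\delta\in(0,1]$. Among the atoms of cost $b$ with $|\langle g,a\rangle|\ge\alpha$, let $\mathcal N_b(g)$ be a maximal subset with pairwise distances greater than $\delta$. Then every such atom is within $\delta$ of $\mathcal N_b(g)$, and*

$$|\mathcal N_b(g)|\le16\,\Gamma\alpha^{-2}(2/\delta)^{\Gamma b}.$$

*Proof.* The first claim follows from maximality. Put $\beta=\alpha/(2\sqrt\Gamma)$ and $u_a=|I(a)|$. For $a\in\mathcal N_b(g)$, (P2) gives $\sum_{i\in I(a)}|g_i|\ge2\beta\sqrt{u_a}$. Entries below $\beta/\sqrt{u_a}$ contribute at most $\beta\sqrt{u_a}$, so

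$$1\le\sum_{i\in I(a):\ u_ag_i^2\ge\beta^2}\frac{|g_i|}{\beta\sqrt{u_a}}.$$

Sum this over $a\in\mathcal N_b(g)$ and exchange the sums. Fix $i$ with $g_i\ne0$, and group the atoms by the integer $j\ge0$ for which $2^j\le u_ag_i^2/\beta^2<2^{j+1}$. By (P3), each group has at most $(2/\delta)^{\Gamma b}$ members. Each member contributes at most $2^{-j/2}g_i^2/\beta^2$. Since $\sum_j2^{-j/2}<4$ and $\sum_ig_i^2\le1$, the bound follows. ∎

### 4.2 Proposed Optimization Framework

Set

$$\mu=\epsilon,\qquad\delta=\frac{\epsilon}{8\Gamma^2},\qquad\alpha=\frac{\epsilon}{4\Gamma\sqrt{\Gamma k}},\qquad H=\Big\lceil\frac{16\Gamma^3}{\epsilon^2}\Big\rceil .$$

A set $T$ with $|T|\le k$ **realizes** a set $Z$ of atoms if some injection $Z\to\mathcal F_T$ moves every atom by at most $\delta$. Write $b(Z)$ for the total cost of $Z$.

> **Algorithm 2: Atom localization.**
>
> (S.0) Start a search tree with the root $Z=\emptyset$ at depth $t=0$.
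>
> (S.1) For each node $Z$ at depth $t$, choose a set $T$ realizing $Z$ and solve (2). Discard $Z$ if no such $T$ exists.
>
> (S.2) If $t=H-1$, return the best point computed so far.
>
> (S.3) Give each remaining node $Z$ the children $Z\cup Y$, for all $Y\subseteq\big(\bigcup_b\mathcal N_b(g_T)\big)\setminus Z$ with $b(Z\cup Y)\le\Gamma k$.
>
> (S.4) Increase $t$ by one and return to (S.1).

**(a) Feasibility.** The atoms are guessed approximately, but each $x_T$ satisfies the constraint exactly.

**(b) Other work.** Constructing the nets and choosing $T$ require no access to $f$. For $D_r$ there are at most $(n+r)^{r+1}$ atoms. A realizing set can be found by a left-to-right dynamic program that stores the last $r$ knots, the number of knots used and the subset of $Z$ already matched. The other work is then $(2/\epsilon)^{O_r(k)}n^{O(r)}$ in total. For general graphs we bound only the number of subproblems.

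### 4.3 Theoretical Analysis

**Theorem 2 (Global accuracy of Algorithm 2).** *If $A$ is $\Gamma$-localizable, Algorithm 2 returns an $\epsilon$-solution after at most $(2/\epsilon)^{Ck}$ subproblems, where $C$ depends only on $\Gamma$. In particular, one absolute constant $C$ serves all connected graphs, and for $D_r$ the constant depends only on $r$.*

*Proof.* (i) *Accuracy.* Write $x^*=\sum_{a\in\mathcal F_S}c_aa$ with $|S|\le k$, so that $\|c\|\le\Gamma$. Call a node $Z$ *faithful to* $\mathcal G\subseteq\mathcal F_S$ if a cost-preserving bijection $\mathcal G\to Z$ moves every atom by at most $\delta$. The root is faithful to $\emptyset$. A faithful node is realized by $S$, so it is not discarded.

Let $Z$ be faithful to $\mathcal G$, and let $T$ be the set chosen at $Z$. There is an injection $a\mapsto a'$ from $\mathcal G$ to $\mathcal F_T$ with $\|a-a'\|\le2\delta$. At each coordinate, at most $2\Gamma$ of the vectors $a-a'$ are nonzero. Since $g_T\perp a'$,

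$$\Big|\Big\langle g_T,\sum_{a\in\mathcal G}c_aa\Big\rangle\Big|\le\Big\|\sum_{a\in\mathcal G}c_a(a-a')\Big\|\le2\delta\sqrt{2\Gamma}\,\|c\|\le\frac\epsilon4 .$$

Let $\mathcal G'$ consist of the atoms $a\in\mathcal F_S\setminus\mathcal G$ with $|\langle g_T,a\rangle|\ge\alpha$. The atoms outside $\mathcal G\cup\mathcal G'$ contribute at most $\alpha\sqrt{\Gamma k}\,\|c\|\le\epsilon/4$ to $|\langle g_T,x^*\rangle|$.

Suppose $x_T$ is not an $\epsilon$-solution. Then $|\langle g_T,x^*\rangle|>3\epsilon/4$ by (3), so $\|\sum_{a\in\mathcal G'}c_aa\|>\epsilon/4$. The overlap bound in (P1) now gives

$$\sum_{a\in\mathcal G'}c_a^2>\frac{\epsilon^2}{16\Gamma}. \tag{4}$$

For each $a\in\mathcal G'$, choose an element of $\mathcal N_{b(a)}(g_T)$ within $\delta$ of $a$. Distinct atoms of $\mathcal F_S$ are at least $\sqrt2/\Gamma>2\delta$ apart. So the chosen elements are distinct and lie outside $Z$. Adding them to $Z$ gives a child faithful to $\mathcal G\cup\mathcal G'$.

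If no computed point were an $\epsilon$-solution, depths $0,\dots,H-1$ would supply $H$ disjoint sets satisfying (4). This contradicts $\|c\|^2\le\Gamma^2$.

(ii) *Size of the tree.* Put $Q=(2/\delta)^\Gamma$ and $\zeta=\epsilon^2/(512\,\Gamma^4HQ)$. Give each node $Z$ the weight $\zeta^{b(Z)}$. By Lemma 5, $|\mathcal N_b(g_T)|\le256\,\Gamma^4k\epsilon^{-2}Q^b$. The total weight of the children of a node, divided by its own weight, is therefore at most

$$\prod_{b\ge1}(1+\zeta^b)^{|\mathcal N_b(g_T)|}\le\exp\Big(256\,\Gamma^4k\epsilon^{-2}\sum_{b\ge1}(Q\zeta)^b\Big)\le e^{k/H}.$$

So each depth has total weight at most $e^k$. Each node has weight at least $\zeta^{\Gamma k}$, and hence the tree has at most $He^k\zeta^{-\Gamma k}$ nodes. Both $H$ and $1/\zeta$ are bounded by a power of $2/\epsilon$ depending only on $\Gamma$. Lemmas 3 and 4 give the last sentence of the theorem. ∎

## 5 On the Optimality of the Two Methods

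All three lower bounds follow from one geometric criterion.

**Lemma 6.** *Let $y_1,\dots,y_M$ be feasible for (1) with $\|y_s\|\le1$. Let $\gamma>\epsilon$, and let $E\ge1$ be an integer. Suppose that for every $|T|\le k$ there is $\xi_T\perp V_T$ with $\|\xi_T\|\le1$ such that the average of $\langle\xi_T,y_s\rangle$ over any $E+1$ distinct indices is at least $\gamma$. Then*

$$N(A,k,\epsilon)+1\ge M/(2E).$$

*Proof.* Let $\mathcal L$ be the convex hull of the zero function and the affine functions $\ell_T(x)=\gamma-\langle\xi_T,x\rangle$. Every $\ell\in\mathcal L$ has a nonpositive sum over any $E+1$ of the points $y_s$. So it is positive at no more than $E$ of them. Define

$$F(x)=\max_{\ell\in\mathcal L}\ell(x),\qquad f_s(x)=\max\{\ell(x):\ell\in\mathcal L,\ \ell(y_s)\le0\}.$$

These functions are convex and $1$-Lipschitz. Also $f_s\ge0=f_s(y_s)$, so $y_s$ solves (1) for the objective $f_s$.

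Fix a rule for answering subproblems on $F$. For $f_s$, give the same answer whenever it is valid. In an answer $(x,F(x),g)$, the vector $g$ is the gradient of some $\ell\in\mathcal L$ with $\ell(x)=F(x)$. If $\ell(y_s)\le0$, then $\ell\le f_s\le F$, so $f_s(x)=F(x)$ and $g\in\partial f_s(x)$. Each answer is thus valid for all but at most $E$ indices $s$.

Fix the random choices of a method that uses $N$ subproblems, and run it on $F$. For all but $NE$ indices $s$, its run on $f_s$ is identical. If the output $x$ is feasible, it lies in some $V_T$. Then $f_s(x)\ge\ell_T(x)=\gamma>\epsilon$ for all but $E$ indices. The method therefore succeeds on at most $(N+1)E$ of the $M$ objectives. Averaging over its random choices gives $(N+1)E\ge M/2$. ∎

For $A=I$ we need many supports, arranged so that those close to any given set $T$ all lie in a small set of coordinates.

**Lemma 7.** *Let $J\ge1$ be an integer and $n\ge k2^J$. There is a family $\mathcal S$ of at least $(e^{-32}2^J)^k$ sets of $k$ coordinates with the following property. For every $|T|\le k$, some $\xi_T\ge0$ vanishes on $T$, has norm at most one, and satisfies*

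$$\langle\xi_T,\mathbf 1_S/\sqrt k\rangle\ge2^{-J/2}/8$$

*for all $S\in\mathcal S$ with at most one exception.*

*Proof.* (i) *Construction.* Put $d_j=2^{-j/4}k$. For $j=1,\dots,J$, choose a maximal code $C_j\subseteq\{0,1\}^k$ with pairwise Hamming distances greater than $2d_j$.

A Hamming ball of radius $\theta k$ has at most $e^{2\sqrt\theta k}$ points. For $\theta\le1$ this follows from the usual bound $(e/\theta)^{\theta k}$, and for $\theta>1$ it is trivial. Hence $|C_j|\ge2^k\exp(-2\sqrt2\cdot2^{-j/8}k)$, and

$$\prod_{j=1}^J|C_j|\ge(e^{-32}2^J)^k .$$

Index $k2^J$ of the coordinates by $\{1,\dots,k\}\times\{0,1\}^J$. Each $(c^1,\dots,c^J)\in C_1\times\dots\times C_J$ defines the set

$$S=\{(i,(c^1_i,\dots,c^J_i)):1\le i\le k\}.$$

These sets form $\mathcal S$.

(ii) *Separation.* Fix $T$. For $0\le j\le J$, let $\mathcal S_j=\{S\in\mathcal S:|S\setminus T|\le d_j\}$, so that $\mathcal S_0=\mathcal S$. Since $|T|\le k$, two members of $\mathcal S_j$ share at least $k-2d_j$ elements. Their codewords $c^1,\dots,c^j$ must then coincide. Thus the union $U_j$ of the members of $\mathcal S_j$ has at most $k2^{J-j}$ elements, and $|\mathcal S_J|\le1$. Define

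$$\xi_T=\frac{2^{-J/2}\sqrt k}{8}\sum_{j=0}^{J-1}\frac{\mathbf 1_{U_j\setminus T}}{d_{j+1}} .$$

The triangle inequality gives $\|\xi_T\|\le\frac18\sum_{j\ge0}2^{(1-j)/4}<1$. If $S\in\mathcal S_j\setminus\mathcal S_{j+1}$, then $S$ has more than $d_{j+1}$ elements in $U_j\setminus T$. The $j$-th term alone gives the required inner product. ∎

**Theorem 3 (Lower bounds for all methods).**

*(i) There is an absolute constant $c>0$ such that $N(I_n,k,\epsilon)\ge(c/\epsilon)^{2k}$ whenever $\epsilon\le c$ and $n\ge k/\epsilon^2$.*

*(ii) For every integer $q\ge2$, some invertible $A\in\mathbb R^{kq\times kq}$ with $\chi=\sqrt q$ satisfies $N(A,k,\epsilon)+1\ge2^{-k-1}\chi^{(2-12\epsilon)k}$.*

*(iii) For every $r$ there is $c_r>0$ such that $N(D_r,k,\epsilon)\ge(1/\epsilon)^{c_rk}$ whenever $k>r$, $\epsilon\le c_r$ and $n\ge k/\epsilon^2$. The case $r=1$ is the path graph.*

*Proof.* (i) Choose $J$ with $1/(512\epsilon^2)\le2^J<1/(256\epsilon^2)$. Apply Lemma 6 to the points $\mathbf 1_S/\sqrt k$ of Lemma 7, with $E=1$ and $\gamma=2^{-J/2}/16>\epsilon$. With $c^2=e^{-32}/2048$, we get $M\ge4(c/\epsilon)^{2k}$. Hence $N\ge2(c/\epsilon)^{2k}-1\ge(c/\epsilon)^{2k}$.

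(ii) Let $A$ be block diagonal with $k$ copies of $I_q-(1-q^{-1/2})\mathbf 1\mathbf 1^\top/q$. It is symmetric, with eigenvalues $1$ and $q^{-1/2}$.

View a word in $\{1,\dots,q\}^k$ as a set $S$ with one coordinate in each block. A maximal code with pairwise distances greater than $6\epsilon k$ has $M\ge2^{-k}q^{(1-6\epsilon)k}$ words. Put

$$y_S=\frac{A^{-1}\mathbf 1_S}{\sqrt{2k}},\qquad\xi_T=\frac{A(\mathbf 1-\mathbf 1_T)}{2\sqrt k}.$$

Each column of $A^{-1}$ has squared norm $2-1/q$, so $\|y_S\|\le1$. Since $\|A\mathbf 1\|=\sqrt k$ and $\|A\mathbf 1_T\|\le\sqrt k$, we also have $\|\xi_T\|\le1$. Moreover $\xi_T\perp V_T$ and $\langle\xi_T,y_S\rangle=|S\setminus T|/(2\sqrt2\,k)$. For distinct codewords,

$$|S\setminus T|+|S'\setminus T|\ge|S\cup S'|-k>6\epsilon k .$$

Lemma 6 applies with $E=1$ and $\gamma=6\epsilon/(4\sqrt2)>\epsilon$.

(iii) Let $k'=\lfloor k/(r+1)\rfloor$, and let $q$ be the largest integer strictly below $4^{-r-2}\epsilon^{-2}$. Let $P$ be the first $qk'$ positive multiples of $r+1$, split into $k'$ groups of size $q$. For each of the $M=q^{k'}$ sets $S$ with one element per group, the point $y_S=\mathbf 1_S/\sqrt{k'}$ is feasible.

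The rows of $D_r$ indexed by $P$ have disjoint supports and norm at most $2^r$. So

$$\xi_T=\frac{D_r^\top\mathbf 1_{P\setminus T}}{2^r\sqrt{qk'}}$$

has norm at most one and is orthogonal to $V_T$. It satisfies $\langle\xi_T,y_S\rangle=|S\setminus T|/(2^rk'\sqrt q)$.

At most $2^kq^{k'/2}$ sets $S$ have $|S\cap T|>k'/2$. Lemma 6 therefore applies with $E=2\lfloor2^kq^{k'/2}\rfloor$ and $\gamma=2^{-r-2}/\sqrt q>\epsilon$. It gives $N+1\ge2^{-k-2}q^{k'/2}$. Since $k'\ge k/(2r+2)$, the claim follows for small enough $c_r$. ∎

**Algorithm 1 vs. Algorithm 2.** **(a)** Algorithm 1 attains the optimal exponent $2k$ of $1/\epsilon$. By part (ii), its exponent of $\chi$ is also optimal in the limit of small $\epsilon$. **(b)** Part (ii) shows that a general invertible matrix can force $(n/k)^{(1-6\epsilon)k}$ subproblems, up to a factor $2^{O(k)}$. Theorem 2 therefore needs structure beyond invertibility. **(c)** Algorithm 2 attains the optimal order $\log N=\Theta(k\log(1/\epsilon))$ for trend filtering of fixed order and for the worst connected graph. We have not determined the constants in these exponents.

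## 6 Conclusions

The assumptions that Yuan and Ghanem use for exact penalization also make the cost of global optimization independent of the dimension. For ordinary sparsity in high dimension, that cost is $(\Theta(1/\epsilon))^{2k}$ convex subproblems. Conditioning matters for general matrices, but it does not matter for difference matrices or graph incidence matrices. The sharp exponents for these two families remain open, as does an implementation for general graphs whose running time matches the number of subproblems.

## Appendix A. Proof of Lemma 4

**Discrete B-splines.** For integers $s=\{s_0<\dots<s_j\}$, write $\ell(s)=s_j-s_0$. Let $\lambda_s$ be the sequence supported on $s$ for which $\langle\lambda_s,\varphi\rangle$ is the divided difference $[s_0,\dots,s_j]\varphi$. The divided difference recurrence reads

$$\lambda_{s\setminus p}-\lambda_{s\setminus q}=(q-p)\lambda_s\qquad(p,q\in s). \tag{5}$$

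We claim that some probability vector $B_s$, supported in $[s_0,s_j-j]$, satisfies

$$\nabla^jB_s=(-1)^jj!\,\lambda_s .$$

If the knots are consecutive, take the unit mass at $s_0$. Otherwise insert a missing integer between $s_0$ and $s_j$ to obtain a set $w$. By (5), $\lambda_s$ is a convex combination of $\lambda_{w\setminus s_0}$ and $\lambda_{w\setminus s_j}$. Both sets have smaller span, so induction proves the claim.

The operator $\nabla$ is injective on finitely supported sequences. So $B_s$ is unique, and for $j\ge1$ identity (5) becomes

$$B_{s\setminus q}-B_{s\setminus p}=\frac{q-p}{j}\,\nabla B_s. \tag{6}$$

Taking $p=s_0$ and $q=s_j$ gives

$$\|\nabla B_s\|_1\le\frac{2j}{\ell(s)},\qquad\|B_s\|_\infty\le\frac12\|\nabla B_s\|_1\le\frac{j}{\ell(s)}. \tag{7}$$

The atoms are $a_s=B_s/\|B_s\|$ for sets $s\subseteq\{1,\dots,n+r\}$ of size $r+1$. Each has cost one and $I(a_s)=\{s_0,\dots,s_r-r\}$. With $I=I(a_s)$ and $\ell=\ell(s)$,

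$$|I|\le\ell\le r|I|,\qquad1/|I|\le\|B_s\|^2\le r/\ell. \tag{8}$$

**Property (P2).** By (7) and (8), $\|a_s\|_\infty^2\le r^2/|I|$.

**Property (P1).** List the set $\{1,\dots,r\}\cup T\cup\{n+1,\dots,n+r\}$ as $t_1<t_2<\cdots$. For $1\le j\le|T|+r$, let $B_j$ be the B-spline with knots $t_j,\dots,t_{j+r}$. These vectors lie in $V_T$, and their number equals $\dim V_T$. Their total cost is at most $(r+1)k$, and each coordinate lies in at most $r$ of their intervals.

It remains to prove stability, which also gives linear independence. We follow the construction of de Boor (1976). Fix a smooth function $\omega$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a given $j$, put $\ell=t_{j+r}-t_j$ and

$$\psi(t)=\prod_{l=1}^{r-1}(t-t_{j+l}),\qquad\varphi(t)=\psi(t)\,\omega\Big(\frac{t-t_j}{\ell}\Big).$$

Then $\varphi(t_l)=0$ for $l<j+r$, and $\varphi(t_l)=\psi(t_l)$ for $l>j$. Since $\deg\psi<r$, the divided difference $[t_l,\dots,t_{l+r}]\varphi$ is zero for $l\ne j$. For $l=j$ it equals $1/\ell$.

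Let $\Delta$ denote the forward difference. For $x=\sum_ld_lB_l$, summation by parts gives

$$d_j=\frac{\ell}{r!}\langle x,\Delta^r\varphi\rangle .$$

The sequence $\Delta^r\varphi$ vanishes outside the window $K_j=(t_j-r,\,t_{j+r})$, which contains at most $2\ell$ integers. By the Leibniz rule, $|\Delta^r\varphi|\le\sup|\varphi^{(r)}|=O_r(1/\ell)$. By Cauchy–Schwarz and (8), the coefficient $c_j=d_j\|B_j\|$ therefore satisfies $|c_j|\le O_r(1)\|x_{K_j}\|$. Each integer lies in at most $2r$ windows, so $\|c\|\le O_r(1)\|x\|$.

**Property (P3).** By (8), the knots of every atom under consideration lie in $[i-2ru,\,i+2ru]$. Cut this interval into cells of length $\eta u$, where

$$\eta=\frac{\delta^2}{128\,r(r+1)^2}.$$

Classify atoms by the cells containing their knots. There are at most $(4r/\eta+1)^{r+1}$ classes.

Let $s$ and $s'$ be in one class. We can transform $s$ into $s'$ by at most $r+1$ exchanges, each replacing a knot of $s\setminus s'$ by a knot of $s'\setminus s$ in the same cell. Every intermediate set has span at least $u-2\eta u\ge u/2$.

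Consider one exchange, involving knots $p$ and $q$. Let $w$ be the union of the two knot sets, and let $G=B_{w\setminus q}-B_{w\setminus p}$. By (6), summation by parts and (7),

$$\|G\|^2=\frac{q-p}{r+1}\langle\nabla B_w,G\rangle\le\frac{\eta u}{r+1}\,\|B_w\|_\infty\|\nabla G\|_1\le\frac{16r\eta}{u}.$$

Since $\|B_s\|\ge(2u)^{-1/2}$,

$$\|a_s-a_{s'}\|\le\frac{2\|B_s-B_{s'}\|}{\|B_s\|}\le8(r+1)\sqrt{2r\eta}=\delta .$$

All three properties hold once $\Gamma_r$ is large enough in terms of $r$. ∎
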